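# Lower Bounds for Pointwise Estimation of Optimal Transport Maps with a Rough Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brenier map between two densities on the flat torus is continuous as soon as they are bounded away from zero and infinity. The pointwise rates and central limit theorem of Manole, Balakrishnan, Niles-Weed and Wasserman assume more: both densities are smooth, even though the source is known. We study what remains when the known source is only bounded above and below. In dimension $d\ge3$, for every $\epsilon>0$, we construct such a source, with bounds depending on $\epsilon$, and a point at which the minimax risk is at least of order $n^{-\epsilon}$. The target ranges only over the one-parameter family $1+\theta\cos(2\pi y_3)$. The construction embeds a chaotic interval map in the Monge–Ampère equation. In dimension two, we prove a stability bound which rules out this phenomenon. For positive $s$-Hölder targets with $s>3/2$, the kernel plugin estimator then converges uniformly at the rate $(\log n/n)^{s/(2s+1)}$ for every such source, and no larger minimax exponent is valid for all of them.

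## 1. Introduction

The value of a Brenier map at a point is a natural object of inference. When the source is a fixed reference law, it is a multivariate quantile of the target (Chernozhukov et al., 2017). The source is then known exactly, and one might expect its regularity to be statistically irrelevant. This paper shows that it matters a great deal.

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\mathcal D(\gamma)$ be the set of probability densities with values in $[\gamma^{-1},\gamma]$. For $p,q\in\mathcal D(\gamma)$, the Brenier map $T_{p,q}=\nabla\varphi_{p,q}:\mathbb R^d\to\mathbb R^d$ from $p$ to $q$ is Hölder continuous, so its point values are well defined. We observe an i.i.d. sample $Y_1,\dots,Y_n$ from $q$. For a class $\mathcal Q$ of targets, the pointwise minimax risk is
$$\mathcal R_n(p,x,\mathcal Q)=\inf_{\hat t}\sup_{q\in\mathcal Q}\mathbb E_q\|\hat t-T_{p,q}(x)\|,$$
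where the estimator $\hat t$ may depend on $p$ and $x$.

Let $\hat q_n$ be the periodic kernel density estimator with kernel $K$ and bandwidth $h$. Set $\hat T_n=T_{p,\hat q_n}$ if $\hat q_n>0$ everywhere, and $\hat T_n=\mathrm{Id}$ otherwise. Manole et al. (2023) consider $d\geq 3$ and assume that $p$ and $q$ are *both* $s$-Hölder, for a non-integer $s>2$. For suitable $K$ and $h$, they prove
$$\sup_x\mathbb E\|\hat T_n(x)-T_{p,q}(x)\|\lesssim n^{-\frac{s+1}{2s+d}+\epsilon}\quad\text{for every }\epsilon>0,\tag{1}$$
as well as a pointwise central limit theorem under undersmoothing. The assumption on $p$ in (1) is easily lowered to any positive Hölder exponent (Section 2.3). Our main result shows that it cannot be removed, and measures the loss.

**Theorem (Informal).** *Suppose the known source is only required to lie in $\mathcal D(\gamma)$ for some $\gamma$. If $d\ge3$, no positive exponent for the pointwise minimax risk is valid for all such sources, even over a one-parameter family of analytic targets. If $d=2$ and the targets are positive and $s$-Hölder with $s>3/2$, the supremum of the exponents valid for all such sources is $s/(2s+1)$.*

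For comparison, the exponent in (1) equals $1/2$ when $d=2$. The value $s/(2s+1)$ is the usual exponent for a conditional quantile given one covariate. Informally, a rough source can make the Brenier map resemble a Knothe–Rosenblatt map at small scales (cf. Carlier et al., 2010).

Several earlier results are related to ours. The lower bounds of Hütter and Rigollet (2021) concern smooth maps. Linearization and stability theorems for regular densities are due to Loeper (2005), Manole et al. (2023), and González-Sanz and Sheng (2024). Closest to our question, Caja-Lopez et al. (2026, Theorem 1.3 and Remark 1) prove Lipschitz stability of maps in the uniform norm for Hölder densities on smooth uniformly convex domains. They show that the lower bound on the target is necessary, and leave open which other hypotheses can be relaxed. For Lipschitz targets on the torus, our results show that regularity of the source can be dropped from a Lipschitz bound in uniform norms when $d=2$, and cannot when $d\ge3$. The failure of all Hölder stability bounds found by Letrouit (2025) uses an unbounded source density, and concerns the $L^2$ norm.

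For the linearized Monge–Ampère equation, gradient bounds are known when the determinant is continuous (Gutiérrez and Nguyen, 2011; Cui, 2026). Wang and Zhou (2026) removed this assumption for the homogeneous equation in the plane, and our Lemma 10 is a variant of their estimate. The use of anisotropically self-similar solutions to limit regularity goes back to Wang (1995), and is the idea behind our planar lower bound.

Let us describe the construction for $d=3$. A pair of atoms in the source cuts a convex cell of the target by a hyperplane, and nested pairs perform a sequence of cuts. We find cuts which turn a triangular prism of length $\ell$ into a smaller prism of normalized length $F(\ell)$, where $F$ has $N$ full branches, as in the horseshoe of Smale (1967). All of the stretching and folding happens in the cross-section, so the axis contracts by a factor $\rho$ *independent of $N$*. We then pass to a thin needle inside the prism, which allows the source to be repeated self-similarly with bounded density. After $k$ repetitions, a change of $N^{-k}$ in the parameter moves the map by order $\rho^k$.

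### 1.1. Outline

Section 2 states the results. Section 3 builds the self-similar source, and Section 4 proves the stability bounds. Section 5 deduces the main statistical results, and Section 6 lists some open questions. Three technical lemmas are proved in Appendices A and B.

### 1.2. Notation

We write $B_r$ for the closed ball of radius $r$ about the origin, $B=B_1$, $|E|$ for Lebesgue measure, and $\boldsymbol\delta_z$ for a Dirac mass. In $\mathbb R^3$ we write $x=(x',x_3)$. The support function of a convex body $E$ is $\sigma_E$. A convex function $u$ has Legendre transform $u^*$ and Monge–Ampère measure $\mathrm{MA}_u(E)=|\partial u(E)|$. For $t>0$ and an invertible matrix $G$, we set
$$u^{z,t,G}(x)=\frac{u(z+tG^{-\top}x)-u(z)}{t},\qquad\text{so that}\quad\partial u^{z,t,G}(x)=G^{-1}\partial u(z+tG^{-\top}x).\tag{2}$$
Finally, $\mathcal D^s(M)=\{q\in\mathcal D(M):\|q\|_{\mathcal C^s}\le M\}$. Constants $c,C>0$ may change from line to line.

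### 1.3. Background

We use three standard facts.

**(B1)** (Caffarelli, 1990, 1992; Cordero-Erausquin, 1999.) Let $P,Q$ be probability measures on $\mathbb T^d$, where $Q$ has a positive density. There is a unique convex $\varphi$ such that $\varphi(0)=0$, $\varphi-\|\cdot\|^2/2$ is periodic, and $\nabla\varphi^*$ pushes $Q$ onto $P$. The function $\varphi-\|\cdot\|^2/2$ is $\sqrt d$-Lipschitz. By compactness and uniqueness, weak convergence of such pairs $(P,Q)$ implies locally uniform convergence of $\varphi$.

If $P,Q$ have densities $p,q\in\mathcal D(\gamma)$, then $\varphi=\varphi_{p,q}$ satisfies $\mathrm{MA}_\varphi=p/q(\nabla\varphi)$ and $\|\nabla\varphi-\mathrm{Id}\|_{\mathcal C^\alpha}\le C$, with $\alpha,C$ depending on $d,\gamma$. If $p,q$ are also bounded in $\mathcal C^\beta$, $0<\beta<1$, so is $\nabla^2\varphi$. If they are smooth, so is $\varphi$.

**(B2)** (Gutiérrez, 2016, Chapter 1.) If convex functions $u_j$ converge locally uniformly to $u$ on an open set, then $\mathrm{MA}_{u_j}\to\mathrm{MA}_u$ vaguely. If also $x_j\to x$ in that set, then $\partial u_j(x_j)$ eventually lies in any neighborhood of $\partial u(x)$.

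**(B3)** (Tsybakov, 2009, Theorem 2.2.) Suppose $\int(q-\tilde q)^2/\tilde q\le1/n$. Under one of $q,\tilde q$, any estimator of the map at $x$ errs by at least $\|T_{p,q}(x)-T_{p,\tilde q}(x)\|/2$, with probability bounded below by an absolute constant.

## 2. Main Results

### 2.1. Arbitrarily Slow Polynomial Rates in Dimension $d\ge3$

Let $\Theta=[-1/2,1/2]$ and $q_\theta(y)=1+\theta\cos(2\pi y_3)$.

**Theorem 1.** *Let $d\ge3$ and $\epsilon\in(0,1)$. There exist $\gamma,c>0$, $p\in\mathcal D(\gamma)$, $x_0\in\mathbb T^d$ and $\theta_*\in\Theta$ such that*
$$\sup_{\theta\in\Theta:\,|\theta-\theta_*|\le r}\|T_{p,q_\theta}(x_0)-T_{p,q_{\theta_*}}(x_0)\|\ge c\,r^\epsilon\quad\text{for all }r\in(0,1],\tag{3}$$
*and, for all $n\geq1$,*
$$\mathcal R_n\big(p,x_0,\{q_\theta:\theta\in\Theta,\ |\theta-\theta_*|\le n^{-1/2}\}\big)\ge c\,n^{-\epsilon/2}.$$

The source and the point do not depend on $n$. By (3) and (B3), no estimator makes $n^\epsilon(\hat t-T_{p,q_\theta}(x_0))$ tight uniformly near $\theta_*$, so there is no locally uniform central limit theorem at this or any faster rate. Since the targets lie on a line, (3) also excludes any uniform-norm Hölder stability bound with an exponent independent of $\gamma$, whichever norm is used for the targets.

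### 2.2. The Sharp Exponent in Dimension Two

For a continuous periodic function $f$, let $X_r(f)$ be the supremum of $|\int_Lf|$ over line segments $L$ of length at most $r$, the integral being with respect to arc length.

**Theorem 2.** *Let $d=2$ and $p,q,\hat q\in\mathcal D(\gamma)$, where $q$ and $\hat q$ are $\gamma$-Lipschitz. For a constant $C=C(\gamma)$,*
$$\|T_{p,\hat q}-T_{p,q}\|_{L^\infty}\le C\int_0^1X_r(\hat q-q)\,\frac{dr}r\le C\|\hat q-q\|_{L^\infty}.$$

The second bound shows that (3) has no planar analogue. The first retains the cancellation in $\hat q_n-q$, which is needed for the sharp exponent.

**Theorem 3.** *Let $d=2$ and $M\ge2$.*

*(i) Let $s>3/2$ and $h=(\log n/n)^{1/(2s+1)}$. Let $K\in\mathcal C_c^\infty(\mathbb R^2)$ have integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. For every $\gamma$ there is $C=C(\gamma,s,M,K)$ such that, for all $p\in\mathcal D(\gamma)$, $q\in\mathcal D^s(M)$ and $n\ge2$,*
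$$\mathbb E_q\|\hat T_n-T_{p,q}\|_{L^\infty}\le C(\log n/n)^{\frac s{2s+1}}.$$

*(ii) Let $s,\epsilon>0$. There exist $\gamma,c>0$ and $p\in\mathcal D(\gamma)$ such that, for all $n\ge1$,*
$$\mathcal R_n(p,0,\mathcal D^s(M))\ge c\,n^{-\frac s{2s+1}-\epsilon}.$$

### 2.3. What Survives in Every Dimension

The next bounds follow from known linearization arguments (Loeper, 2005; Ambrosio et al., 2012; Caja-Lopez et al., 2026). We record them to delimit Theorem 1.

**Proposition 4.** *Let $p,q,\hat q\in\mathcal D(\gamma)$, and let $\hat q-q=\operatorname{div}\Xi$ for a periodic vector field $\Xi$.*

*(i) With $\alpha$ as in (B1) and $C=C(d,\gamma)$,*
$$\|T_{p,\hat q}-T_{p,q}\|_{L^1}\le C\|\Xi\|_{L^\infty},\qquad\|T_{p,\hat q}-T_{p,q}\|_{L^\infty}\le C\|\Xi\|_{L^\infty}^{\alpha/(d+\alpha)}.$$

*(ii) If $p,q,\hat q$ have $\mathcal C^\beta$ norms at most $\gamma$, where $0<\beta<1$, then $\|T_{p,\hat q}-T_{p,q}\|_{L^\infty}\le C(d,\gamma,\beta)\|\Xi\|_{\mathcal C^\beta}$.*

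By (i), the maps of Theorem 1 can be estimated at the rate $n^{-1/2}$ in $L^1$, and $\gamma$ must diverge as $\epsilon\to0$. By (ii), the source in Theorem 1 cannot be Hölder continuous. Part (ii) with small $\beta$, Sobolev embedding, and the bounds on $\hat q_n$ in Manole et al. (2023, Appendix C) also give (1) for $d\ge2$ and any positive Hölder source.

## 3. A Self-Similar Source in Dimension Three

Let $\triangle$ be the translate of $\{y_1,y_2\ge0,\ y_1+y_2\le\sqrt2\}$ with centroid at the origin. Then $\triangle=\{y':\langle y',v_i\rangle\le1,\ i=1,2,3\}$, where $\sum_iv_i=0$ and $\|v_i\|\le3$. We regard the $v_i$ as points of $\mathbb R^2\times\{0\}$. Define the prisms of unit volume
$$\Pi_\ell=\ell^{-1/2}\triangle\times[-\ell/2,\ell/2].$$
For a convex function $u$, put $\ell(u)=u(e_3)+u(-e_3)-2u(0)$. We call $u$ *$\eta$-prismatic* if $\ell(u)>0$ and $u-\sigma_{\Pi_{\ell(u)}}$ is within $\eta$ of an affine function on $B$.

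We will repeatedly use the following covering fact. If the image of an interval under a continuous function contains a compact interval, then some compact subinterval is mapped exactly onto it.

### 3.1. Stretching and Folding by Cuts

The *cut* with parameters $e\ne0$ and $m\in(0,1)$ replaces a convex body $E$ by $E\cap\{\langle y,e\rangle\le a\}$, where $a$ is chosen to retain the fraction $m$ of the volume. Cuts are continuous in Hausdorff distance, and commute with translations and dilations.

**Lemma 5.** *There is an absolute constant $\rho\in(0,1)$ such that, for every $N\ge2$, there exist*

- *disjoint compact intervals $J_1,\dots,J_N\subset[2,3]$, with union $J$,*
- *a continuous map $F:J\to[1,4]$ with $F(J_i)=[1,4]$ for each $i$, and*
- *an invertible block diagonal matrix $G=\operatorname{diag}(G',\rho)$,*

*for which one fixed finite sequence of cuts turns $\ell^{-1/2}\triangle\times[0,\ell/20]$ into a translate of $G\Pi_{F(\ell)}$, for every $\ell\in J$.*

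*Proof.* We allow fixed invertible linear maps between cuts. They conjugate cuts to cuts, so they can be moved to the end, and their product will be $G^{-1}$. We first describe three operations on axis-parallel rectangles. The aspect of a rectangle is its width divided by its height.

**Step 1: Resetting.** Suppose the aspect lies in a given compact subset of $(0,\infty)$. A cut with normal $(1,1)$ and a small fixed fraction produces a homothetic copy of $\triangle$. The cuts $(e_1,3/4)$ and $(e_2,2/3)$ then produce a square.

**Step 2: Stretching.** We claim that any nondegenerate interval of aspects has a subinterval which can be mapped continuously onto any prescribed compact interval of aspects. After a diagonal map, consider the rectangles $[0,1+a]\times[0,1]$ with $a\in[a_0,a_1]$. Here $a_1\le1$ is given and $a_0>0$ is as small as we wish.

Keep the half below $y_1+y_2=1+a/2$. This is a trapezoid whose top edge has length $a/2$. Next keep its top slab of area $m(1+a)$, where $m=a_0^2/4$. The thickness $w$ of the slab solves $w(a+w)/2=m(1+a)$, so $w\le a$. Finally keep the left half of the slab. This is a rectangle of width $(a+w)/4\in[a/4,a/2]$ and area in $[m/2,m]$.

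Its aspect lies between $a^2/(16m)$ and $a^2/(2m)$. The aspects at $a_1$ and $a_0$ therefore have ratio at least $a_1^2/(8a_0^2)$. A small $a_0$ and another diagonal map prove the claim.

**Step 3: Folding.** Take a centered rectangle with sides $a,b$ and $a/b\in[2,4]$. Use the coordinates $\xi=(y_1+y_2,\,y_1-y_2)$. Two cuts, each removing $3/8$ of the original area, leave the parallelogram $\{|\xi_1|\le a/8,\ |\xi_1-\xi_2|\le b\}$. Two more cuts, each removing a quarter of this parallelogram, leave $\{|\xi_1|\le a/8,\ |\xi_2|\le b/2\}$, a rectangle of aspect $a/(4b)$.

If instead $b/a\in[2,4]$, the same cuts give aspect $b/(4a)$, by symmetry. Thus both $[1/4,1/2]$ and $[2,4]$ are mapped onto $[1/2,1]$. Alternating Steps 2 and 3, we can map $N$ disjoint subintervals of any nondegenerate interval of aspects onto $[4^{-4},2^4]$.

**Step 4: Composition.** We apply these operations to pairs of coordinates in $\mathbb R^3$, removing constant factors by diagonal maps. The last two cuts of Step 1 turn the given prism into a box. Resetting in coordinates $(2,3)$ changes its sides as follows:
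$$(\ell^{-1/2},\ell^{-1/2},\ell)\longmapsto(\ell^{-1/2},\ell^{1/4},\ell^{1/4}).$$
The aspect in coordinates $(1,2)$ is now $\ell^{-3/4}$. Stretching and folding in these coordinates gives the sides
$$(\ell^{-1/8}r^{1/2},\ \ell^{-1/8}r^{-1/2},\ \ell^{1/4}),$$
where $r=r(\ell)$ maps each of $N$ disjoint subintervals of $[2,3]$ onto $[4^{-4},2^4]$. A second reset in coordinates $(2,3)$ gives $(F^{-2},F,F)$, with $F=\ell^{1/16}r^{-1/4}$. The first cut of Step 1, in coordinates $(1,2)$, gives $\Pi_F$.

On each subinterval, $F$ takes a value at most $1$ and a value at least $4$, so the covering fact yields $J_i$. The third coordinate is rescaled only at the start and in the two resets, whose parameters do not depend on $N$. Hence $\rho$ is absolute. It is less than one because cuts do not increase length. ∎

### 3.2. Simulating Cuts by Atoms

Let $E\subset\mathbb R^3$ be a convex body and $\nu$ a finitely supported measure of mass $|E|$. There is a unique convex function $U=U[E,\nu]$ on $\mathbb R^3$ with $U(0)=0$, $\partial U(\mathbb R^3)\subset E$ and $\mathrm{MA}_U=\nu$. Indeed, the last two conditions say that $U^*$ is infinite off $E$ and that $\nabla U^*$ pushes Lebesgue measure on $E$ onto $\nu$, so the theorem of Brenier (1991) applies. We call $\partial U(z)$ the *cell* of the atom $z$.

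Uniqueness, Arzelà–Ascoli and (B2) give the following principle.

**(C)** Let $u_j$ be convex on balls exhausting $\mathbb R^3$, with $u_j(0)=0$. Suppose that $\mathrm{MA}_{u_j}\to\nu$ vaguely, and that on each compact set $\partial u_j$ eventually lies in any neighborhood of $E$. Then $u_j\to U[E,\nu]$ locally uniformly.

In particular, $U[E,\nu]$ is continuous in $(E,\nu)$. The three triangles joining the centroid of $\triangle$ to its sides have equal areas, so
$$V_\ell(x):=U\Big[\Pi_\ell,\tfrac13\textstyle\sum_i\boldsymbol\delta_{v_i}\Big](x)=\displaystyle\sup_{y\in\Pi_\ell}\Big\{\langle x,y\rangle-\max_i\langle y,v_i\rangle\Big\}.\tag{4}$$

**Lemma 6.** *Fix $N$ and $\epsilon_0>0$. There is $\eta>0$ such that, for every $\beta\in(0,1)$, there exist a finitely supported probability measure $\nu$ on $B_{\beta/2}$, points $z_\pm$, and $t_0>0$ with the following properties.*

*The ellipsoids $W_\pm=z_\pm+t_0G^{-\top}B_5$ are disjoint subsets of $B_{\beta/2}$. The only atoms of $\nu$ in $W_\pm$ are the three points $z_\pm+t_0G^{-\top}v_i$. If $u$ is convex on the interior of $B$, with $\mathrm{MA}_u=\nu$ and $|u-\sigma_{\Pi_\ell}|\le\eta$ for some $\ell\in[2,3]$, then:*

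*(a) $|\langle y_+-y_-,e_3\rangle-\ell|<1/3$ for all $y_\pm\in\partial u(W_\pm)$;*

*(b) if $\ell\in J$, then $u^{z_\pm,t_0,G}-V_{F(\ell)}$ is at uniform distance less than $\epsilon_0$ from an affine function on $B_5$.*

*Proof.* **Step 1: Exact prisms.** We first obtain (a) and (b) for $u=U[\Pi_\ell,\nu]$, without restricting the support of $\nu$. Start with $\nu=\frac1{20}\boldsymbol\delta_{e_3}+\frac9{10}\boldsymbol\delta_0+\frac1{20}\boldsymbol\delta_{-e_3}$ and $z_\pm=\pm e_3$. The cells of $z_\pm$ are the top and bottom twentieths of $\Pi_\ell$.

Suppose, in general, that $z_\pm$ are atoms of $\nu$ of mass $M$, with cells $E_\pm(\ell)$. Let $\nu'$ be finitely supported with mass $M$. Form $\nu_r$ by replacing each of the two atoms by the image of $\nu'$ under $x\mapsto z_\pm+rx$. If $r_j\to0$ and $\ell_j\to\ell$, then $U_j:=U[\Pi_{\ell_j},\nu_{r_j}]\to U[\Pi_\ell,\nu]$. By (B2) and (C),
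$$U_j^{z_\pm,r_j,I}\to U[E_\pm(\ell),\nu'].\tag{5}$$

Take $\nu'=M(m\boldsymbol\delta_0+(1-m)\boldsymbol\delta_e)$. The cell of $0$ in the limit is the $(e,m)$-cut of $E_\pm(\ell)$. By (B2), the convex body $\partial U_j(z_\pm)$ is asymptotically contained in that cut. It has the same volume, so it converges to the cut in Hausdorff distance. The same reasoning shows that cells are continuous in $\ell$, so the convergence is uniform on $[2,3]$.

By induction and the continuity of cuts, we can make $E_\pm(\ell)$ uniformly as close as we wish to the result of applying the cuts of Lemma 5 to the two slabs. At this point $M=|\det G|$.

Now apply (5) once more, with $\nu'=\frac M3\sum_i\boldsymbol\delta_{G^{-\top}v_i}$, and take $t_0=r$ small. Then $U[\Pi_\ell,\nu_r]^{z_\pm,r,G}$ is close to $U[G^{-1}E_\pm(\ell),\frac13\sum_i\boldsymbol\delta_{v_i}]$, which gives (b). By (B2), the subgradients on $W_\pm$ are close to $E_\pm(\ell)$, hence to the two slabs. This gives (a), since $\ell/10<1/3$. For small $t_0$, the sets $W_\pm$ are disjoint and contain no other atoms.

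**Step 2: Approximate prisms.** Dilate the configuration $(\nu,z_\pm,t_0)$ of Step 1 by a factor $r$. We claim that (a) and (b) hold whenever $r$ and $\eta$ are both small enough, which proves the lemma. Otherwise there are counterexamples $u_j$ with $r_j,\eta_j\to0$ and $\ell_j\to\ell$. Then $u_j\to\sigma_{\Pi_\ell}$, so $u_j^{0,r_j,I}\to U[\Pi_\ell,\nu]$ by (B2) and (C). The inequalities in (a) and (b) are strict and $J$ is closed, so this contradicts Step 1. ∎

### 3.3. Passing to a Needle

The errors in Lemma 6 cannot be allowed to accumulate. The next two lemmas, proved in Appendix A, show that they disappear on passing to a thin cell between the three atoms $v_i$, apart from a bounded error in the length.

**Lemma 7.** *For every $\eta>0$ there are $\beta,\tau\in(0,1)$ with the following property. Let $u$ be convex on $\mathbb R^3$ and $\ell\in[1/2,5]$. If $\partial u(B)$ lies in a translate of $\Pi_\ell+B_\tau$ and $\mathrm{MA}_u(B_\beta)\ge1-\tau$, then $u$ is $\eta$-prismatic and $|\ell(u)-\ell|\le1/4$.*

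**Lemma 8.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $\ell\in[1,4]$ and $\delta_j\to0$, let $r_j,t_j=o(\delta_j)$ be positive, and put $H_j=\operatorname{diag}(\delta_j,\delta_j,1)$. Let $u_j$ be convex on $\mathbb R^3$, with $|u_j-V_\ell|\le\epsilon_0$ on $B_5$ and*
$$\mathrm{MA}_{u_j}\Big(B_5\setminus\bigcup_i(v_i+B_{r_j})\Big)\le(1+o(1))\delta_j^2.$$
*Then there is $\ell'$ with $|\ell'-\ell|\le1/4$ such that, along a subsequence, $\partial u_j^{0,t_j,H_j}(B)$ lies in a translate of $\Pi_{\ell'}+B_{o(1)}$.*

### 3.4. The Renormalization Step

Fix $N$. Take, in this order, $\epsilon_0$ from Lemma 8, $\eta$ from Lemma 6, $\beta,\tau$ from Lemma 7, and $\nu,z_\pm,t_0$ from Lemma 6. For small $\delta>0$, put
$$H=\operatorname{diag}(\delta,\delta,1),\quad\mu=|\det GH|,\quad t=\mu^{2/3}/t_0,\quad S_\pm(x)=z_\pm+t_0t\,(GH)^{-\top}x.$$
The maps $S_\pm$ multiply volume by $\mu$. Moreover $t\asymp\delta^{4/3}=o(\delta)$, so $S_\pm(B)$ has diameter $O(\delta^{1/3})$ and lies in $W_\pm$. This is where we use that the needle is thin in two of the three directions.

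On $B\setminus(S_+B\cup S_-B)$, let $p_\delta=\delta^3+a_\delta\,\nu\star\chi_\delta$. Here $\chi_\delta$ is the uniform density on $B_{\delta^2}$, and $a_\delta=1+o(1)$ is chosen to give this set mass $1-2\mu$. Extend $p_\delta$ to almost all of $B$ by the rule $p_\delta\circ S_\pm=p_\delta$. Its total mass is $(1-2\mu)\sum_{k\ge0}(2\mu)^k=1$. It takes finitely many values, all positive, and it converges weakly to $\nu$ as $\delta\to0$.

Let $\mathcal U$ be the set of convex functions on $\mathbb R^3$ with $(1-\delta)p_\delta\le\mathrm{MA}_u\le(1+\delta)p_\delta$ on $B$. Define
$$R_\pm u=u^{z_\pm,t_0t,GH}=(u^{z_\pm,t_0,G})^{0,t,H}.$$
By (2), $\mathrm{MA}_{R_\pm u}(E)=\mu^{-1}\mathrm{MA}_u(S_\pm E)$, so $R_\pm$ maps $\mathcal U$ into itself.

**Proposition 9.** *For all small enough $\delta$, every $\eta$-prismatic $u\in\mathcal U$ with $\ell(u)\in[2,3]$ satisfies:*

*(a) $|\langle y_+-y_-,e_3\rangle-\ell(u)|<1/3$ for all $y_\pm\in\partial u(S_\pm B)$;*

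*(b) if $\ell(u)\in J$, then $R_\pm u$ is $\eta$-prismatic and $|\ell(R_\pm u)-F(\ell(u))|<1$.*

*Proof.* Suppose $u_j$ are counterexamples with $\delta_j\to0$. Both assertions are unaffected by adding affine functions. After doing so and passing to a subsequence, we have $\ell(u_j)\to\ell$ and $u_j\to u$ locally uniformly in the interior of $B$, with $|u-\sigma_{\Pi_\ell}|\le\eta$ and $\mathrm{MA}_u=\nu$. Lemma 6(a) and (B2) give (a) for large $j$.

Hence (b) fails along a subsequence for a fixed sign, and $\ell\in J$. By Lemma 6(b), the function $u_j^{z_\pm,t_0,G}$ is eventually within $\epsilon_0$ of $V_{F(\ell)}$ on $B_5$, up to an affine function. Outside balls of radius $O(\delta_j^2)$ about the $v_i$, its Monge–Ampère mass in $B_5$ is at most $(1+\delta_j)(\delta_j^2+O(\delta_j^3))$.

Lemma 8 therefore places $\partial(R_\pm u_j)(B)$ in a translate of $\Pi_{\ell'}+B_\tau$ along a further subsequence, where $|\ell'-F(\ell)|\le1/4$. Also $\mathrm{MA}_{R_\pm u_j}(B_\beta)\ge(1-\delta_j)\int_{B_\beta}p_{\delta_j}\to1$. By Lemma 7, $R_\pm u_j$ is $\eta$-prismatic and $|\ell(R_\pm u_j)-F(\ell)|\le1/2$ for large $j$. Since $F$ is continuous, this is a contradiction. ∎

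## 4. Stability Bounds

### 4.1. Linearization: Proof of Proposition 4

Convolving $p,q,\hat q,\Xi$ with a common nonnegative mollifier preserves the hypotheses of Proposition 4 and Theorem 2, and does not increase the right-hand sides. By (B1) and (B2), we may thus assume that all the data are smooth.

Put $f=\hat q-q$. The potentials $\varphi_{p,q+\tau f}$ are differentiable in $\tau\in[0,1]$ in the $\mathcal C^2$ norm (Loeper, 2005; Manole et al., 2023, Theorem 2). Fix $\tau$, write $q$ for $q+\tau f$, and let $\varphi$ be the potential and $w$ its $\tau$-derivative, which is periodic. It suffices to bound $\nabla w$.

Let $D=\det\nabla^2\varphi\in[\gamma^{-2},\gamma^2]$, and let $\Phi=D(\nabla^2\varphi)^{-1}$ be the cofactor matrix, which is divergence free. Differentiating $q(\nabla\varphi)D=p$ gives
$$-\operatorname{div}\big(q(\nabla\varphi)\Phi\nabla w\big)=Df(\nabla\varphi)=\operatorname{div}\big(\Phi\,\Xi(\nabla\varphi)\big).\tag{6}$$
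Write $\mathcal E_E(\zeta)=\int_E\langle\Phi\nabla\zeta,\nabla\zeta\rangle$. By periodicity and a change of variables,
$$\int_{\mathbb T^d}\operatorname{tr}\Phi=\int_{\mathbb T^d}\operatorname{tr}\nabla^2\varphi^*=d,\qquad\int_{\mathbb T^d}\operatorname{tr}\Phi^{-1}\le\gamma^2d.$$
Testing (6) with $w$ and applying Cauchy–Schwarz twice, we obtain
$$\|\nabla w\|_{L^1}\le C\mathcal E_{\mathbb T^d}(w)^{1/2}\le C\|\Xi\|_{L^\infty}.\tag{7}$$
This proves the first bound in (i). Interpolating with the $\mathcal C^\alpha$ bound of (B1) gives the second.

Under the hypotheses of (ii), equation (6) is uniformly elliptic with $\mathcal C^\beta$ coefficients, and $\|\Phi\,\Xi(\nabla\varphi)\|_{\mathcal C^\beta}\le C\|\Xi\|_{\mathcal C^\beta}$. The claim follows from (7) and the local $L^\infty$ and $\mathcal C^{1+\beta}$ estimates for divergence form equations (Gilbarg and Trudinger, 2001, Theorems 8.17 and 8.32). ∎

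### 4.2. Planar Stability: Proof of Theorem 2

Let $d=2$. Constants now depend only on $\gamma$. With $\bar f(y_2)=\int_0^1f(t,y_2)\,dt$, we may take
$$\Xi(y)=\Big(\int_0^{y_1}\big(f(t,y_2)-\bar f(y_2)\big)dt,\ \int_0^{y_2}\bar f(t)\,dt\Big).$$
Then (7) gives
$$\mathcal E_{\mathbb T^2}(w)^{1/2}\le CX_1(f).\tag{8}$$
We bound $\nabla w$ at an arbitrary point, which we take to be the origin.

**Step 1: Sections.** Let $\mathcal S_t=\{\varphi-\varphi(0)-\langle\nabla\varphi(0),\cdot\rangle<t\}$. By Gutiérrez (2016, Chapter 3), there are constants $C_1\ge1$ and $\vartheta<1$, and symmetric positive definite matrices $A(t)$ of determinant $t$, such that
$$A(t)B_{1/C_1}\subset\mathcal S_t\subset A(t)B_{C_1},\qquad\mathcal S_{t/2}\subset\vartheta\mathcal S_t.$$
Put $b=1/(2C_1)$ and $\kappa=2^{-j}$, where $\vartheta^jC_1\le b/2$. Let $A_k=A(\kappa^k)$, with eigenvalues $a_k\le R_k$, and let $E_k=A_kB_b$. Then $E_{k+1}\subset\mathcal S_{\kappa^{k+1}}\subset E_k/2$. Also $\mathcal S_1\subset B_C$ by (B1), and $\mathcal S_{\kappa t}\supset\kappa\mathcal S_t$ by convexity. Hence
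$$a_kR_k=\kappa^k,\qquad R_k\le C2^{-k},\qquad a_{k+1}\ge ca_k.$$

Let $u(x)=\kappa^{-k}[\varphi(A_kx)-\varphi(0)-\langle\nabla\varphi(0),A_kx\rangle]$, and let $\Phi_u$ be the cofactor matrix of $\nabla^2u$. Then $\det\nabla^2u\in[\gamma^{-2},\gamma^2]$, $\|\nabla u\|\le1/b$ on $B_b$, and $u\ge\kappa$ outside $B_{b/2}$. In particular, $\int_{B_b}\operatorname{tr}\nabla^2u\le2\pi$.

For $\bar\zeta=\zeta(A_k\,\cdot)$ we have $\mathcal E_{E_k}(\zeta)=\int_{B_b}\langle\Phi_u\nabla\bar\zeta,\nabla\bar\zeta\rangle$. Cauchy–Schwarz thus gives
$$\int_{B_b}\big(\|\nabla\bar\zeta\|+\|\Phi_u\nabla\bar\zeta\|\big)\le C\mathcal E_{E_k}(\zeta)^{1/2}.\tag{9}$$

**Lemma 10.** *If $v$ is smooth and $\operatorname{div}(\Phi\nabla v)=0$ on $E_k$, then $\|\nabla v(0)\|\le Ca_k^{-1}\mathcal E_{E_k}(v)^{1/2}$.*

This is an energy version of the gradient bound of Wang and Zhou (2026). Appendix B gives a direct proof.

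**Step 2: Harmonic replacement.** Let $w_k$ solve $\operatorname{div}(\Phi\nabla w_k)=0$ in $E_k$, with $w_k=w$ on the boundary. Put $\zeta=w-w_k$, extended by zero, and $Z=\zeta\circ\nabla\varphi^*$. The support of $Z$ lies in $\nabla\varphi(E_k)$, which has diameter at most $C\kappa^k/a_k=CR_k$.

Let $e$ be a unit eigenvector of $A_k$ for the eigenvalue $a_k$. Changing variables, and using (9) and the Poincaré inequality, we get
$$\int|\partial_eZ|=\int_{B_b}|\langle A_ke,\Phi_u\nabla\bar\zeta\rangle|\le Ca_k\mathcal E_{E_k}(\zeta)^{1/2},\qquad\int|Z|\le Ca_kR_k\mathcal E_{E_k}(\zeta)^{1/2}.$$
Equation (6) can be written as
$$-\operatorname{div}(\Phi\nabla w)=D\,\frac{f(\nabla\varphi)+\langle\nabla q(\nabla\varphi),\nabla w\rangle}{q(\nabla\varphi)}.$$
Testing with $\zeta$ yields $\mathcal E_{E_k}(\zeta)\le|\int fZ/q|+C\|\nabla w\|_{L^\infty}\int|Z|$. Integration by parts along each line parallel to $e$ bounds the first term by $X_{CR_k}(f)\int|\partial_e(Z/q)|$. Since $q$ is Lipschitz and $R_k\le C$, we conclude that
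$$a_k^{-1}\mathcal E_{E_k}(w-w_k)^{1/2}\le C\big(X_{CR_k}(f)+R_k\|\nabla w\|_{L^\infty}\big).\tag{10}$$

**Step 3: Summation.** On $E_{k+1}$, the function $w_{k+1}-w_k$ minimizes the energy among functions with the boundary values of $w-w_k$. By Lemma 10, $\|\nabla w_{k+1}(0)-\nabla w_k(0)\|$ is at most a constant times the right-hand side of (10).

Affine functions solve the homogeneous equation. Applying Lemma 10 in the same way to $w_k$ minus the first-order Taylor polynomial of $w$ gives $\|\nabla w_k(0)-\nabla w(0)\|=O(R_k^2/a_k)$. This tends to zero because $\varphi$ is smooth, so that $a_k\asymp R_k$. The constants in this qualitative step may depend on the data.

Summing over $k\ge k_0$, and using Lemma 10 and (8) for $\nabla w_{k_0}(0)$, we obtain
$$\|\nabla w(0)\|\le C\kappa^{-k_0}X_1(f)+C\sum_{k\ge0}X_{C2^{-k}}(f)+C2^{-k_0}\|\nabla w\|_{L^\infty}.$$
Choose $k_0=k_0(\gamma)$ with $C2^{-k_0}\le1/2$, take the supremum over base points, and absorb the last term. Since $r\mapsto X_r(f)$ is nondecreasing and subadditive, the remaining terms are at most $C\int_0^1X_r(f)\,dr/r$. Finally, $X_r(f)\le r\|f\|_{L^\infty}$. ∎

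## 5. Proofs of Main Results

### 5.1. Proof of Theorem 1

It suffices to treat $d=3$, since we can take products with the uniform law on $\mathbb T^{d-3}$. Choose $N$ with $N^{-\epsilon}\le\rho$. Fix $\delta$ so small that Proposition 9 holds and $(1-\delta)\int_{B_\beta}p_\delta\ge1-\tau$.

**Step 1: Embedding in the torus.** For small $\lambda>0$, define $b_\theta$ by $\int_{-b_\theta/2}^{b_\theta/2}(1+\theta\cos2\pi y)\,dy=\lambda$. Then $b_\theta=\lambda(1+\theta)^{-1}(1+O(\lambda^2))$. On $[-1/2,1/2]^3$, set
$$\varphi^0_\theta(x)=\max\{\|x'\|^2/2,\ \lambda\sigma_\triangle(x')\}+b_\theta|x_3|/2,$$
and extend this function so that $\varphi_\theta^0-\|\cdot\|^2/2$ is periodic. It is convex.

The map $\nabla(\varphi^0_\theta)^*$ pushes $q_\theta$ onto a law $P^0$ which does not depend on $\theta$. Indeed, $P^0$ is the product of the planar Monge–Ampère measure of the first summand with $\lambda\boldsymbol\delta_0+(1-\lambda)\boldsymbol\delta_{1/2}$. It has an atom of mass $\lambda^3$ at the origin, with cell
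$$\partial\varphi_\theta^0(0)=\lambda\triangle\times[-b_\theta/2,b_\theta/2].$$
Let $G_0=\lambda\operatorname{diag}(3/2,3/2,4/9)$. Then $(1+\theta)^{1/3}G_0^{-1}\partial\varphi^0_\theta(0)$ is within $O(\lambda^2)$ of $\Pi_{\ell_\theta}$, where
$$\ell_\theta=\tfrac94(1+\theta)^{-2/3}\in[1,4],\qquad\ell_{1/2}<\tfrac74,\qquad\ell_{-1/2}>\tfrac{13}4.$$

Put $S_0(x)=t_1G_0^{-1}x$, for small $t_1>0$. On $S_0(B)$, let $p$ be $\lambda^3$ times the image of $p_\delta$ under $S_0$. On the rest of the torus, let $p$ be the heat flow of $P^0-\lambda^3\boldsymbol\delta_0$ at time $t_1$, restricted to that set and renormalized to mass $1-\lambda^3$. Then $p\in\mathcal D(\gamma)$ for some $\gamma$, and $p\to P^0$ weakly as $t_1\to0$.

Write $\varphi_\theta=\varphi_{p,q_\theta}$ and $u_\theta=(1+\theta)^{1/3}\varphi_\theta^{0,t_1,G_0}$. On $B$,
$$\mathrm{MA}_{u_\theta}=\frac{1+\theta}{q_\theta(\nabla\varphi_\theta\circ S_0)}\,p_\delta.$$
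By (B1) and (B2), as $t_1\to0$ the set $\nabla\varphi_\theta(S_0B)$ lies within $o(1)$ of $\partial\varphi_\theta^0(0)$, uniformly in $\theta$. Choose $\lambda$ small, and then $t_1$ small. For all $\theta$, we get $u_\theta\in\mathcal U$ and $\nabla u_\theta(B)\subset\Pi_{\ell_\theta}+B_\tau$. By Lemma 7, each $u_\theta$ is $\eta$-prismatic, with $\ell(u_{1/2})<2$ and $\ell(u_{-1/2})>3$.

**Step 2: Iteration.** Call a family $(u_\theta^k)_{\theta\in I_k}$, indexed by a compact interval, a *crossing* if:

- it is continuous in $\theta$ for locally uniform convergence;
- it consists of $\eta$-prismatic elements of $\mathcal U$;
- $\ell(u_\theta^k)$ takes the values $2$ and $3$, say at $\theta_k$ and $\theta_k'$.

Step 1 gives a crossing with $I_0=\Theta$ and $u^0_\theta=u_\theta$. All the functions below are continuously differentiable.

Given a crossing, there is a sign $\omega_k$ such that
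$$|\partial_3u^k_{\theta_k}-\partial_3u^k_{\theta_k'}|\ge1/6\quad\text{throughout }S_{\omega_k}(B).\tag{11}$$
Otherwise the inequality fails at points $x_\pm\in S_\pm(B)$. Then $\partial_3u_\theta^k(x_+)-\partial_3u_\theta^k(x_-)$ changes by less than $1/3$ between $\theta_k$ and $\theta_k'$. But Proposition 9(a) puts it below $7/3$ at $\theta_k$ and above $8/3$ at $\theta_k'$.

By the covering fact, $\theta\mapsto\ell(u_\theta^k)$ maps $N$ compact subintervals of $I_k$ onto $J_1,\dots,J_N$. These subintervals are disjoint. Let $I_{k+1}$ be the shortest, and put $u_\theta^{k+1}=R_{\omega_k}u_\theta^k$. Since $F(J_i)=[1,4]$, Proposition 9(b) shows that this is again a crossing. By construction, $|I_k|\le N^{-k}$.

**Step 3: Conclusion.** Choose $\theta_*\in\bigcap_kI_k$ and $x_0\in\bigcap_kS_0S_{\omega_0}\cdots S_{\omega_k}(B)$. The matrix $GH$ is block diagonal with last entry $\rho$, so (2) gives
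$$\partial_3u_\theta^k(x)=\frac{9(1+\theta)^{1/3}}{4\lambda\rho^k}\,\partial_3\varphi_\theta(S_0S_{\omega_0}\cdots S_{\omega_{k-1}}x).$$
Combining this with (11), we find
$$|\partial_3\varphi_{\theta_k}(x_0)-\partial_3\varphi_{\theta_k'}(x_0)|\ge c\rho^k-CN^{-k}\ge cN^{-\epsilon k}$$
for all large $k$. Both $\theta_k$ and $\theta_k'$ lie within $N^{-k}$ of $\theta_*$. The triangle inequality proves (3) for $r=N^{-k}$, and monotonicity in $r$ extends it to $(0,1]$.

Finally, $\int(q_\theta-q_{\theta_*})^2/q_{\theta_*}\le|\theta-\theta_*|^2$. The risk bound follows from (3) with $r=n^{-1/2}$, together with (B3). ∎

### 5.2. Proof of Theorem 3(i)

Let $q_h=\mathbb E\hat q_n$ and $f_n=\hat q_n-q_h$. The usual bias bounds give $\|q_h-q\|_{L^\infty}\le Ch^s$ and $\|\nabla q_h\|_{L^\infty}\le C$.

Let $L$ be a segment of length at most $r\le1$. The integral over $L$ of the periodized kernel centered at $Y_1$ is bounded by $C/h$, and its absolute value has mean at most $Cr$. Its variance is therefore at most $Cr/h$. The values and first derivatives of this kernel are bounded by $Ch^{-3}$ and have variance at most $Ch^{-4}$.

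All these quantities are Lipschitz in the point, or in the endpoints of $L$, with constants polynomial in $n$. Apply Bernstein's inequality on nets of polynomial size, recalling that $\log n/n=h^{2s+1}$. With probability at least $1-C/n$,
$$\|f_n\|_{\mathcal C^1}\le Ch^{s-3/2},\qquad X_r(f_n)\le C(\sqrt r\,h^s+h^{2s})\quad\text{for all }r\le1.$$
On this event, for large $n$, the density $\hat q_n$ lies in $\mathcal D(2M)$ and is $C$-Lipschitz. Using $X_r(f_n)\le Cr$ for $r\le h^s$, Theorem 2 gives
$$\|\hat T_n-T_{p,q}\|_{L^\infty}\le C\big(h^s+h^{2s}\log(1/h)\big)\le Ch^s.$$
By (B1) the error is always at most $2\sqrt2$, which handles the complementary event and small $n$. ∎

### 5.3. Proof of Theorem 3(ii)

We work in $\mathbb R^2$, with potentials equal to $U_0=\|\cdot\|^2/2$ outside $B$. Replacing such a potential $\phi$ by $\phi(4\,\cdot)/16$ and periodizing transfers it to the torus, and affects only constants.

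**Step 1: The source.** Let $\Lambda\ge10$, $A=\frac1{10}\operatorname{diag}(\Lambda^{-1},1)$ and $t=\det A$. Put $\Gamma=tA^{-1}=\frac1{10}\operatorname{diag}(1,\Lambda^{-1})$. Choose a smooth even function $g$ with $g''>0$, $|g'|\le1/5$, and $g(x_1)=\Lambda x_1^2/2$ for $|x_1|\le1/(10\Lambda)$. Set
$$U_1(x)=g(x_1)+\frac{x_2^2}{2\Lambda}+\frac1{50},\qquad U=\frac{U_0+U_1+\chi(U_0-U_1)}2,$$
where $\chi$ is smooth, convex, and equal to $|\cdot|$ outside $[-1/100,1/100]$.

The Hessian of $U$ dominates a convex combination of those of $U_0$ and $U_1$, so it is positive definite. We have $U=U_0$ outside $B_{3/4}$ and $U=U_1$ on $B_{1/10}$. In particular, $U=tU_0(A^{-1}\cdot)+1/50$ on $AB$. Define
$$\phi=U_0+\sum_{k\ge0}t^k(U-U_0)(A^{-k}\cdot).$$
By induction, the partial sums are convex, and $\phi-t^kU(A^{-k}\cdot)$ is constant on $A^kB\setminus A^{k+1}B$. Since $\Gamma^k\to0$, the function $\phi$ is continuously differentiable, with $\nabla\phi(0)=0$.

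On $A^kB\setminus A^{k+1}B$, the density $p:=\det\nabla^2\phi$ equals $(\det\nabla^2U)(A^{-k}\cdot)$. It is therefore bounded above and below, and $\nabla\phi$ pushes it onto the uniform density.

**Step 2: The alternative.** Let $\zeta$ be smooth, supported in the interior of $B$, and equal to $x_1$ on $B_{1/2}$. For small $|a|$, the function $U+a\zeta$ has positive definite Hessian. The function
$$g_a=\frac{\det\nabla^2U}{\det\nabla^2(U+a\zeta)}\circ(\nabla U+a\nabla\zeta)^{-1}$$
is jointly smooth in $(a,y)$, and equals one if $a=0$ or $y\notin B$. The potential $\phi+at^k\zeta(A^{-k}\cdot)$ is convex, and its gradient pushes $p$ onto $\tilde q=g_a(\Gamma^{-k}\cdot)$.

Put $h=(10\Lambda)^{-k}$ and $\kappa=\log10/\log(10\Lambda)$. For $a>0$, the map moves at the origin by $\|a\Gamma^ke_1\|=ah^\kappa$, while
$$\|\tilde q-1\|_{\mathcal C^s}\le Cah^{-s},\qquad\int(\tilde q-1)^2\le Ca^2h^{1+\kappa}.$$
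Take the least $k\geq0$ with $nh^{2s+1+\kappa}\le1$, and $a=c_0h^s$ with $c_0$ small. Then $1,\tilde q\in\mathcal D^s(M)$, and (B3) gives
$$\mathcal R_n(p,0,\mathcal D^s(M))\ge ch^{s+\kappa}\ge cn^{-\frac{s+\kappa}{2s+1+\kappa}}\ge cn^{-\frac s{2s+1}-\kappa}.$$
It remains to choose $\Lambda$ so large that $\kappa\le\epsilon$. ∎

## 6. Discussion: Toward Fixed Density Bounds

Our results determine the worst-case exponent as the density bound $\gamma$ ranges over all finite values. The best exponent for a given $\gamma$ remains open. The construction of Section 3 relies on compactness and gives no explicit relation between $\gamma$ and $\epsilon$.

Theorem 1 is a local minimax statement at a specially chosen point. It does not exclude a central limit theorem at a fixed target, or faster rates at almost every point. It would also be interesting to know whether the constant in Theorem 2 can be made independent of the bounds on the source.

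## Appendix A. Additional Proofs from Section 3

### A.1. Proof of Lemma 7

Subtract an affine function so that $u(0)=0$ and $\partial u(B)\subset\Pi_\ell+B_\tau$. Then $u\le\sigma_{\Pi_\ell}+\tau$ on $B$, and
$$|\Pi_\ell\setminus\partial u(B_\beta)|\le|\Pi_\ell+B_\tau|-(1-\tau)\le C\tau.$$
A ball of radius $\beta$ centered in $\Pi_\ell$ meets $\Pi_\ell$ in volume at least $c\beta^3$. Take $\tau$ to be a small multiple of $\beta^3$. Then every $y\in\Pi_\ell$ is within $\beta$ of some $\tilde y\in\partial u(\tilde x)$ with $\tilde x\in B_\beta$. For $x\in B$,
$$u(x)\ge u(\tilde x)+\langle\tilde y,x-\tilde x\rangle\ge\langle y,x\rangle-C\beta.$$
Thus $|u-\sigma_{\Pi_\ell}|\le C\beta$ on $B$, and so $|\ell(u)-\ell|\le C\beta$. Both claims follow for small $\beta$. ∎

### A.2. Proof of Lemma 8

The function $V_\ell$ vanishes at $0$ and at each $v_i$. Subtracting from $u_j$ an affine function of $x'$ of size $O(\epsilon_0)$, we may assume that
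$$u_j(0)=0,\qquad u_j(v_1)=u_j(v_2)=u_j(v_3)=:\lambda_j.$$
By convexity, $\lambda_j\ge0$. Along a subsequence, $u_j\to u$ locally uniformly in the interior of $B_5$. Then $|u-V_\ell|\le C\epsilon_0$, and $\mathrm{MA}_u$ is concentrated on the $v_i$.

**Step 1: The limiting cell is a segment.** By (4), $V_\ell(x)\ge c(\|x'\|-3)_++\ell|x_3|/2$. Let
$$Y=\{y:\|y'\|<\epsilon_0,\ |y_3|<\ell/2-1/8\}.$$
If $\epsilon_0$ is small, then $u-\langle y,\cdot\rangle\ge c$ on $\partial B_4$ for every $y\in Y$. This function vanishes at the origin, so it has an interior minimum, and $Y\subset\partial u(B_4)$. Since $Y$ is open and the cells $\partial u(v_i)$ are closed, these cells cover $Y$.

If $(0,y_3)\in\partial u(v_i)$, then $u(x)\ge\lim_j\lambda_j+y_3x_3$. Evaluating at $x=0$ shows that $\lambda_j\to0$, and hence $(0,y_3)\in\partial u(0)$. Conversely, every $y\in\partial u(0)$ satisfies $\langle y,v_i\rangle\le0$ for all $i$, so $y'=0$. It also satisfies $|y_3|\le\ell/2+C\epsilon_0$. Therefore $\partial u(0)=\{0\}\times I$, where the interval $I$ has length $\ell'$ with $|\ell'-\ell|\le1/4$.

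**Step 2: The width of the needle.** Fix $\kappa\in(0,1)$. For $y_3\in\kappa I$, we have $u(x)-y_3x_3\ge(1-\kappa)u(x)\ge c(1-\kappa)$ on $\partial B_4$. Hence $\lambda_j\triangle\times\kappa I\subset\partial u_j(B_4)$ for large $j$.

Suppose $y\in\partial u_j(x)$ with $\|x-v_i\|\le r_j$. Then $\langle y,x\rangle\ge u_j(x)$. The $u_j$ are uniformly Lipschitz on $B_4$, so $\langle y,v_i\rangle\ge\lambda_j-Cr_j$. No such $y$ lies in the interior of $(\lambda_j-Cr_j)_+\triangle\times\kappa I$. The mass assumption therefore gives
$$(\lambda_j-Cr_j)_+^2\,\kappa\ell'\le(1+o(1))\delta_j^2.$$
Letting $j\to\infty$ and then $\kappa\to1$, we obtain $\limsup_j\lambda_j/\delta_j\le(\ell')^{-1/2}$.

**Step 3: The inclusion.** Let $x\in t_jH_j^{-1}B$, $y\in\partial u_j(x)$ and $\bar y\in\partial u_j(0)$. Then $\|x'\|=o(1)$ and $|x_3|=o(\delta_j)$. By (B2), $y_3$ is within $o(1)$ of $I$, uniformly in $x$ and $y$.

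Since $\langle\bar y,v_i\rangle\le\lambda_j$ for all $i$, we have $\|\bar y'\|\le C\delta_j$. Therefore
$$\langle y,v_i\rangle\le\lambda_j-u_j(x)+\langle y,x\rangle\le\lambda_j+\langle y-\bar y,x\rangle\le\lambda_j+o(\|y'\|+\delta_j).$$
Since $\|y'\|\le C\max_i\langle y,v_i\rangle$, it follows that $y'/\delta_j\in((\ell')^{-1/2}+o(1))\triangle$. By (2), this is the claim. ∎

## Appendix B. Additional Proofs from Section 4

### B.1. Proof of Lemma 10

We use a degree argument of a kind familiar from planar elliptic equations (cf. Alessandrini and Nesi, 2001). Work in the normalized coordinates of Section 4.2, writing $v$ for $v(A_k\,\cdot)$ and $\mathcal E$ for its energy. We must show that $\|\nabla v(0)\|\le C\mathcal E^{1/2}$.

Let $\mathsf J$ be the rotation by $\pi/2$, and define the stream function $\tilde v$ by $\nabla\tilde v=\mathsf J\Phi_u\nabla v$. Normalize so that $v(0)=\tilde v(0)=0$. Since $\Phi_u\nabla\tilde v/\det\Phi_u=\mathsf J\nabla v$ is divergence free, both $v$ and $\tilde v$ satisfy the maximum principle. Each therefore vanishes somewhere on every circle about the origin. By (9), there is $r\in(b/2,b)$ such that
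$$|v|+|\tilde v|\le C\mathcal E^{1/2}\quad\text{on }\partial B_r.$$

After a rotation, $\nabla v(0)=ae_1$ with $a\ge0$. The stream function of $x_1$ is $\partial_2u$. The map $\Psi=(x_1,\partial_2u)$ is injective, has positive Jacobian, and vanishes at the origin, so it has degree one on $B_r$. On $\partial B_r$,
$$\kappa\le u(x)\le x_1\partial_1u+x_2\partial_2u\le C\|\Psi(x)\|.$$
Suppose that $a>C'\mathcal E^{1/2}$ for a large constant $C'$. Then the map $(g,\tilde g)=a\Psi-(v,\tilde v)$ does not vanish on $\partial B_r$, and it also has degree one. Its Jacobian is $\langle\Phi_u\nabla g,\nabla g\rangle\ge0$.

The function $g$ is a nonconstant solution of an elliptic equation with smooth coefficients, and $g(0)=0$, $\nabla g(0)=0$. Such a solution vanishes to finite order (Hartman and Wintner, 1953), here to some order $j\ge2$. Its leading Taylor term solves the equation with coefficients frozen at the origin. After orientation-preserving linear changes of the domain and range, the leading term of $g+i\tilde g$ is thus $z^j$.

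The degree on a small disc is therefore $j$. The degree on the remaining annulus is nonnegative, because the Jacobian is. The total degree is at least two, a contradiction. ∎
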